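\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amssymb, hyperref}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}
\title{A sharp threshold for the number of estimable components in the elementary chirp model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many elementary chirps can be estimated from $N$ noisy observations. The components are drawn independently from an arbitrary bounded density on a compact parameter space, and their number is $p\sim cN$. For a fixed noise variance there is a sharp threshold at $c=2/5$. Below it, least squares recovers all but a vanishing fraction of the components, with errors $N^{-1/2+o(1)}$ in the amplitudes and $N^{-5/2+o(1)}$ in the frequency rates. These are the exponents of the one-component model, and $p$ need not be known. Above it, no estimator locates a positive fraction of the frequency rates to within $N^{-1-\delta}$ for any $\delta>0$, although accuracy of order $N^{-1}$ requires no data at all. More generally, the threshold is $2s/(1+3s)$ when the noise variance is $N^{1-2s}$, $s>0$. The proof uses optimal transport to construct, from a single data vector, a large subspace that is nearly orthogonal to most of the chirps present.
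\end{abstract}

\noindent\textit{\textbf{Index Terms-}} Chirp model, least squares, frequency rate, number of components, consistency, sharp threshold, optimal transport.

\section{Introduction}

This paper concerns the multiple-component elementary chirp model
\begin{equation}\label{model}
y(t)=\sum_{k=1}^{p}A_k^0e^{i\beta_k^0t^2}+\epsilon(t),\qquad t=1,\dots,N.
\end{equation}
The complex amplitudes $A_k^0$ and the frequency rates $\beta_k^0\in\mathbb T=\R/2\pi\mathbb Z$ are unknown, and $\epsilon(t)$ is noise of variance $\sigma^2$. We ask how large $p$ can be if these parameters are to be recovered from $y(1),\dots,y(N)$.

Mittal, Grover, Kundu and Mitra \cite{mittal} studied least squares estimators (LSEs) and sequential procedures for \eqref{model}, motivated by sonar, radar and acoustics. They give the rates $N^{-1/2}$ for the amplitudes and $N^{-5/2}$ for the frequency rates. Their theory keeps $p$ fixed, as does the theory of related chirp models \cite{lahiri,grover,shukla}. Their data analysis, however, fits $85$ components to $400$ samples of a bat signal. In that situation $p$ is better regarded as proportional to $N$.

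Model \eqref{model} is also a sparse recovery problem: a spectrum with about $N^2$ resolution cells is sampled at the first $N$ squares. Sparse recovery off a grid is well understood for random sampling times, where the guarantees of \cite{tang} lose logarithmic factors. For incoherent deterministic dictionaries, random supports of size up to order $N/\log N$ can be handled \cite{tropp,chj}, and explicit uniform guarantees reach slightly beyond $\sqrt N$ \cite{bdfkk}. A sharp threshold for basis pursuit is known for a class of deterministic matrices having a bounded ratio of columns to rows \cite{chen}. Sharp information-theoretic thresholds of the all-or-nothing kind are known for binary signals and independent Gaussian designs \cite{rxz}.

None of these results applies to \eqref{model}. The sampling is deterministic, and the dictionary is continuous and highly overcomplete. It is also coherent, since chirps whose rates differ by $\pi/2$ have asymptotic correlation $1/\sqrt2$. There are even exact dependencies. As $t^2\equiv0$ or $1\pmod3$,
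\begin{equation}\label{dep}
e^{2\pi i/3}e^{i\beta t^2}+e^{4\pi i/3}e^{i(\beta+2\pi/3)t^2}+e^{i(\beta+4\pi/3)t^2}=0\qquad\text{for all integers }t.
\end{equation}
Thus some signals with $p=2$ are not identifiable, and exceptional parameters must be excluded. We do this by drawing the components at random.

We prove that, when $p/N\to c$ and $\sigma^2=N^{1-2s+o(1)}$, the problem has a sharp threshold at
\begin{equation}\label{cstar}
c^*(s)=\frac{2s}{1+3s}.
\end{equation}
A fixed noise variance corresponds to $s=1/2$ and $c^*=2/5$. Below the threshold, the LSEs estimate almost every component with the same error exponents as if it were alone. Above it, no estimator improves on the error exponent of a blind guess. To our knowledge, it was not previously known that any positive multiple of $N$ components can be estimated in \eqref{model}.

The value \eqref{cstar} is the one suggested by counting. Describing an amplitude to precision $N^{-s}$ and a rate to precision $N^{-2-s}$ takes $(2+3s)\log N$ nats, of which $\log N$ is saved because the components are unordered. Each observation carries at most about $2s\log N$ nats. The difficulty is to show that this bound is attained, as there is no random design over which to take a union bound.

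The proof has three steps. First, below the threshold, a neighbourhood of the set of noiseless signals has very small volume. The optimal transport map from it to a ball must therefore expand many directions, and convexity forces these directions to be nearly orthogonal to the chirps in a typical signal. They play the role of the noise subspace in MUSIC \cite{schmidt}. The divisor bound then leaves only $N^{1+o(1)}$ candidate resolution cells. Second, a comparison of two scales shows that a competing fit would have nearly the same tangent space as the true signal, and this tangent space contains almost no spurious chirps. Third, the resulting match is refined down to the noise level.

The use of the Monge--Amp\`ere equation in the first step is closely related to Serre's compensated integrability \cite{serre} and to the transport proofs of multilinear Kakeya inequalities by He and Jian \cite{hejian} and Brazitikos and Carbery \cite{bc}. In particular, \eqref{fibre} below is a flat version of their fibre estimate, here in a dimension tending to infinity. The deduction of impossibility above the threshold from recovery below it is an area theorem argument, in the spirit of \cite{rxz}.

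Section \ref{below} states the assumptions and the results below the threshold. Section \ref{above} gives the converse, and Section \ref{concl} concludes. Appendix A contains preliminary estimates, and Appendix B contains the proofs of the theorems.

\section{Elementary Chirp Model Below the Threshold}\label{below}

Fix $M>0$ and let $\Theta=[-M,M]^2\times\mathbb T$. A component is a point $\theta=(A,\beta)\in\Theta$, where $A$ is identified with its real and imaginary parts. We write $v=(\theta_1,\dots,\theta_p)$ for a parameter vector and $v^0$ for the true one. The distance on $\mathbb T$ is written $|\beta-\beta'|$.

\begin{assumption}\label{a1}
$\epsilon(t)=\sigma e(t)$, where the $e(t)$ are i.i.d.\ complex random variables with a fixed law, mean $0$ and $\E|e(t)|^2=1$, independent of $v^0$. Also, $\sigma^2=N^{1-2s+o(1)}$ for a fixed $s>0$.
\end{assumption}

\begin{assumption}\label{a2}
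$\theta_1^0,\dots,\theta_p^0$ are i.i.d.\ with a fixed bounded density on $\Theta$, and $p/N\to c\in(0,\infty)$.
\end{assumption}

Define the normalized chirp and the normalized signal by
\[
u(\beta)=N^{-1/2}\big(e^{i\beta t^2}\big)_{t=1}^N,\qquad X(v)=\sum_{k=1}^pA_ku(\beta_k).
\]
We say that $v$ is \emph{$(s,\delta)$-close} to $v^0$ if its components can be relabelled so that
\[
|A_k-A_k^0|\le N^{-s+\delta}\quad\text{and}\quad|\beta_k-\beta_k^0|\le N^{-2-s+\delta}
\]
for all but at most $\delta p$ indices $k$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$.

\subsection{Stable Identifiability}

The main result says that a typical signal has essentially one representation, even approximately.

\begin{theorem}\label{t1}
Let Assumption \ref{a2} hold, let $s,\delta>0$, and let $c<c^*(s)$. With high probability, every $v\in\Theta^p$ satisfying
\begin{equation}\label{alt}
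\|X(v)-X(v^0)\|\le N^{1/2-s}
\end{equation}
is $(s,\delta)$-close to $v^0$.
\end{theorem}
\textit{Proof} See subsection B.2.\medskip

No separation or genericity is required of $v$. The theorem therefore applies to any method that fits the data to the noise level, and to any noise of that size.

\subsection{Least Squares Estimators}

An LSE $\hat v$ is a global minimizer over $\Theta^p$ of the residual sum of squares
\[
\sum_{t=1}^N\Big|y(t)-\sum_{k=1}^pA_ke^{i\beta_kt^2}\Big|^2 .
\]

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold with $c<c^*(s)$, and let $\delta>0$. With high probability, every LSE is $(s,\delta)$-close to $v^0$. In particular, if $\sigma^2$ is fixed and $c<2/5$, then after relabelling, all but $\delta p$ components satisfy
\[
|\hat A_k-A_k^0|\le N^{-1/2+\delta},\qquad|\hat\beta_k-\beta_k^0|\le N^{-5/2+\delta}.
\]
\end{theorem}
\textit{Proof} See subsection B.3.

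\subsection{Unknown Number of Components}

Choose $R_N$ with $2N\sigma^2\le R_N\le N^{1+o(1)}\sigma^2$ for large $N$. For a fixed but unknown variance, $R_N=N\log N$ will do. Let $\hat p$ be the least number of components in $\Theta$ with which the residual sum of squares can be made at most $R_N$.

\begin{theorem}\label{t3}
Under the hypotheses of Theorem \ref{t2}, $\hat p/p\to1$ in probability. With high probability, $\hat p\le p$, and every $\hat p$-component LSE, completed by $p-\hat p$ components of amplitude zero, is $(s,\delta)$-close to $v^0$.
\end{theorem}
\textit{Proof} See subsection B.3.

\section{Elementary Chirp Model Above the Threshold}\label{above}

Placing $p$ equally spaced points on $\mathbb T$ puts every frequency rate within $\pi/p$ of one of them. Above the threshold, the data do not improve this accuracy by any power of $N$.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a2} hold with $c>c^*(s)$, and suppose that $e(1)$ has a bounded density. For any estimators $\tilde\beta_1,\dots,\tilde\beta_p$ and any $\delta>0$,
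\[
\frac1p\,\E\,\#\Big\{k:\ \min_j|\tilde\beta_j-\beta_k^0|\le N^{-1-\delta}\Big\}\longrightarrow0 .
\]
The estimators may use $p$, $\sigma$ and the laws in both assumptions.
\end{theorem}
\textit{Proof} See subsection B.4.\medskip

\noindent\textbf{Remark:} Theorems \ref{t2} and \ref{t4} also give a signal-to-noise threshold. For $p\sim cN$ with $c<2/3$, the critical noise variance is $N^{(2-5c)/(2-3c)+o(1)}$. For $c\ge2/3$, estimation fails at every polynomially small noise level.

\section{Conclusion}\label{concl}

At a fixed noise variance, $N$ observations support the estimation of $(2/5-o(1))N$ typical elementary chirps, and the constant cannot be increased. Least squares attains this limit, and the corresponding limit at every polynomial noise level with $s>0$.

The results allow $o(p)$ exceptional components and a factor $N^{o(1)}$ in the errors. They do not give a limiting distribution, and they do not cover $c=c^*(s)$. They concern the global minimizer, and we make no claim about its computation. Whether a polynomial-time method can estimate a positive multiple of $N$ components is left open.

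\section*{Appendix A}

\subsection*{A.1\quad Notation and elementary estimates}

Until B.4 we assume $c<c^*(s)$. Then $\gamma_0=(2-3c)/3$ is positive. Constants $C$ and $\kappa$ are positive and independent of $N$, and $N$ is large. All $o(\cdot)$ terms are deterministic and uniform over the objects considered. We write $a\lessapprox b$ for $a\le N^{o(N)}b$, so that factors $e^{O(N)}$ are ignored.

We identify $\mathbb C^N$ with $\R^{2N}$, and \emph{all matrices, spans and singular values are real}. The Frobenius norm is $\|\cdot\|_F$. For a matrix $L$, let $\Pi_L$ be the orthogonal projection onto the orthogonal complement of its range. Let $D$ be multiplication of the $t$-th complex coordinate by $it^2/N^2$. Then $\|D\|=1$ and $u(\beta+hN^{-2})=e^{hD}u(\beta)$. With $u_k=u(\beta_k)$, define the matrices
\begin{gather*}
U(\beta)=[u(\beta),\,iu(\beta),\,Du(\beta),\,iDu(\beta)],\\
V(v)=[u_k,\,iu_k]_{k\le p},\qquad J(v)=[u_k,\,iu_k,\,A_kDu_k]_{k\le p}.
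\end{gather*}
Differences $v'-v$ are taken in the coordinates $(A_k,N^2\beta_k)$, in which $J$ is the derivative of $X$.

Let $\mu$ be normalized Lebesgue outer measure on $\Theta^p$. A set $E$, depending on $N$, is \emph{large} if $\mu(E)\gtrapprox1$. This may be required only along a subsequence. The law of $v^0$ is at most $C^p\mu$, so a set whose probability is bounded below is large.

For $\rho\in\{1,\frac12,\frac14,\dots\}$, partition $\Theta$ into $n=N^2\rho^{-3}$ \emph{boxes} with sides $2M\rho$, $2M\rho$ and $2\pi\rho N^{-2}$. A \emph{$\rho$-cell} is a product of $p$ boxes. A \emph{$\rho$-class} is the union of the cells obtained from one cell by permuting its factors. There are $\binom{n+p-1}{p}$ classes, each of measure at most $p!\,n^{-p}$. Hence
\begin{equation}\label{classes}
\#\{\rho\text{-classes}\}\lessapprox(N\rho^{-3})^p,\qquad\mu(\text{a }\rho\text{-class})\lessapprox(N\rho^{-3})^{-p}.
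\end{equation}

A subset of $\R^{2N}$ is \emph{$r$-small} if it can be covered by $N^{o(N)}$ balls of radius $r\sqrt N$. This property is preserved by orthogonal projections, by dilation by $N^{o(1)}$, and by sums of boundedly many sets.

\begin{lemma}\label{mom}
Let $\beta$ have a bounded density, let $U=U(\beta)$, and let $Q$ be symmetric. Let $\Gamma(Q)$ be the mean of $U^\top QU$ when $\beta$ is uniform.
\begin{enumerate}
\item[(a)] $\E\|U^\top QU-\Gamma(Q)\|^2\le N^{-2+o(1)}\|Q\|_F^2$. The first two diagonal entries of $\Gamma(Q)$ equal $\tr Q/(2N)$.
\item[(b)] $\E\|U^\top x\|^2\le C\|x\|^2/N$ and $\E\|U^\top x\|^4\le N^{-2+o(1)}\|x\|^4$ for every $x$.
\item[(c)] For each $\gamma>0$ there is $\kappa>0$ such that, if $0\preceq Q\preceq I$ and $\tr Q\ge\gamma N$, then $U^\top QU\succeq\kappa I$ with probability at least $1-N^{-1+o(1)}$.
\end{enumerate}
\end{lemma}
\pf It suffices to treat uniform $\beta$. Each entry of $U^\top QU$ is $N^{-1}$ times a linear combination of the functions $e^{i\beta(\pm t^2\pm t'^2)}$, $1\le t,t'\le N$. The squared moduli of the coefficients sum to at most $C\|Q\|_F^2$. By the divisor bound, a nonzero integer has at most $N^{o(1)}$ representations of the form $\pm t^2\pm t'^2$. The Cauchy--Schwarz inequality and Parseval's identity give the estimate in (a).

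The zero frequency arises only from $t=t'$. If $q_t$ is the trace of the $t$-th diagonal $2\times2$ block of $Q$, and $w=(a+bD)u(\beta)$ with $a,b\in\mathbb C$, then
\[
\E\,w^\top Qw=\frac1{2N}\sum_tq_t\,|a+ibt^2/N^2|^2 .
\]
This completes (a), and (b) follows by taking $Q=xx^\top$.

In (c) we have $0\le q_t\le2$ and $\sum q_t\ge\gamma N$. If $|a|^2+|b|^2=1$ and $\eta$ is small, then $|a+ibt^2/N^2|\le\eta$ for at most $C\sqrt\eta\,N+1$ values of $t$. Taking $\eta$ small in terms of $\gamma$ gives $\Gamma(Q)\succeq2\kappa I$. Now apply (a) and Chebyshev's inequality, using $\|Q\|_F^2\le2N$. \done

\begin{lemma}\label{dist}
For each $\zeta>0$ there is $\kappa_1>0$ such that, whenever $N^2|\beta-\beta'|\ge\zeta$ and $z\in\R^4$,
\[
\|u(\beta)-U(\beta')z\|^2\ge\kappa_1(1+\|z\|^2).
\]
\end{lemma}
\pf The matrix $U^\top U=\Gamma(I)$ is bounded below, so only bounded $z$ need be considered. If the claim fails, then along a subsequence there are $\alpha=\alpha_N\in[-\pi,\pi]$ with $N^2|\alpha|\ge\zeta$, and constants $a,b\in\mathbb C$, such that
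\[
N^{-1}\sum_t|e^{i\alpha t^2}-a-bt^2/N^2|^2\to0 .
\]
Then $|a+bx^2|=1$ on $[0,1]$, so $b=0$ and $|a|=1$. Comparing consecutive terms shows that $e^{i\alpha(2t+1)}\to1$ in mean square over $t<N$. Summing this geometric progression gives $N\operatorname{dist}(\alpha,\pi\mathbb Z)\to0$. Near $\pm\pi$ its terms would tend to $-1$, so $N\alpha\to0$. Consequently
\[
N^{-1}\sum_te^{i\alpha t^2}=\int_0^1e^{i\alpha N^2x^2}dx+o(1).
\]
The left side tends to $a$. The modulus of the integral is bounded away from $1$ when $N^2|\alpha|\ge\zeta$, a contradiction. \done

We use two facts about volume. A ball of radius $\sqrt N$ has volume at most $e^{\pi N}$ in every dimension, because $\int e^{-\pi\|x\|^2}dx=1$. Also, the image of a ball of radius $R$ under a matrix $[I_d,L]$ is an ellipsoid in $\R^d$, whose volume is that of the $d$-dimensional ball of radius $R$ multiplied by
\begin{equation}\label{ellip}
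\det(I+LL^\top)^{1/2}\le\exp(\|L\|_F^2/2).
\end{equation}
Taylor remainders will be placed in multiples of the set
\[
\cK(v)=\Big\{\sum_{k\le p}\sum_{j\ge0}z_{kj}D^ju_k:\ z_{kj}\in\mathbb C,\ \sum_{k,j}4^j|z_{kj}|^2\le N\Big\}.
\]

\begin{lemma}\label{cover}
\begin{enumerate}
\item[(a)] $\cK(v)$ is $1$-small. If $v,v'$ lie in one $\rho$-cell, then $\cK(v')\subset C\cK(v)$ and
\[
X(v')-X(v)\in C\rho\,\cK(v),\qquad X(v')-X(v)-J(v)(v'-v)\in C\rho^2\cK(v).
\]
In particular, the image of a $\rho$-class under $X$ is $\rho$-small.
\item[(b)] Let $L$ be a $2N\times d$ matrix, $d\le3p$, with at least $m$ singular values not less than $\tau\in(0,1]$. Let $0<r\le\rho$. Suppose that the points of $Z\subset\R^d$ have coordinates bounded by $N^{o(1)}\rho$, and that $LZ$ is $r$-small. Then $Z$ meets $\lessapprox(\rho/r)^{d-m}\tau^{-m}$ members of any rectangular grid whose sides are comparable with $r$.
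\end{enumerate}
\end{lemma}
\pf (a) $\cK(v)$ is the image of a ball of radius $\sqrt N$ under an operator whose squared Frobenius norm is at most $2p\sum_j4^{-j}\le3p$. By \eqref{ellip}, its $\sqrt N$-neighbourhood has at most $e^{O(N)}$ times the volume of a ball of radius $\sqrt N$. A maximal separated set gives the covering. The inclusions follow by expanding $e^{hD}$ for $|h|\le2\pi\rho$, since $\sum_j2^j|h|^j/j!\le e^{4\pi}$.

(b) Consider the part of $Z$ that $L$ maps into one ball of radius $r\sqrt N$. In a basis of right singular vectors, the grid members meeting it lie in the product of an $m$-dimensional ball of radius $Cr\sqrt N/\tau$ and a $(d-m)$-dimensional ball of radius $N^{o(1)}\rho\sqrt N$. Compare volumes. \done

\subsection*{A.2\quad Properties of typical parameter vectors}

Call $v$ \emph{$\delta$-spread} if there is a set $K$ of at least $p-\delta N$ indices such that the rates $\beta_k$, $k\in K$, are $N^{-2}$-separated and $\|V_KV_K^\top\|_F^2\le8N$. Here $V_K=[u_k,iu_k]_{k\in K}$. We say \emph{spread} when $\delta=o(1)$.

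\begin{lemma}\label{spread}
\begin{enumerate}
\item[(a)] Every large set contains a spread point, and $v^0$ is spread with high probability.
\item[(b)] Let $v$ be spread and $Q\succeq0$. Suppose either that $\|Q\|_F^2=o(N)$, or that $Q$ is an orthogonal projection and $QV(v)$ has only $o(N)$ singular values above some $\tau=o(1)$. Then $u_k^\top Qu_k=o(1)$ for all but $o(N)$ indices $k$.
\end{enumerate}
\end{lemma}
\pf (a) Under $\mu$, reveal the rates in order and build $K$, starting from the empty set. Put $Q=V_KV_K^\top$ for the current $K$. Accept $k$ if $\beta_k$ is at distance at least $N^{-2}$ from the accepted rates and
\[
u_k^\top Qu_k+(iu_k)^\top Q(iu_k)\le3 .
\]
An acceptance increases $\|Q\|_F^2$ by at most $8$, so $\|Q\|_F^2\le8N$ throughout. The displayed quantity has mean at most $2p/N<2$. By Lemma \ref{mom}(a), the conditional probability of rejection is at most $N^{-1+o(1)}\le N^{-1/2}$. Hence, for all $\delta>0$, the points that are not $\delta$-spread have measure at most $2^pN^{-\delta N/2}$. Both claims follow by letting $\delta\to0$ slowly enough.

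(b) In the first case, $\sum_{k\in K}u_k^\top Qu_k\le\|Q\|_F\sqrt{8N}=o(N)$. In the second, let $Q'$ be the projection onto the left singular vectors of $QV(v)$ with singular values above $\tau$. Then $u_k^\top Qu_k\le u_k^\top Q'u_k+\tau^2$, and the first case applies to $Q'$. \done

Put $\omega_k=A_k/|A_k|$ and $B_k=[u_k,iu_k,\omega_kDu_k]$. For a set $S$ of indices, let $J_S$ be the matrix $[B_1,\dots,B_p]$ with the additional columns $i\omega_kDu_k$, $k\in S$.

\begin{lemma}\label{rank}
With high probability, $v=v^0$ has the following properties, for all $S$ with $|S|\le\gamma_0N$ and all $0<\tau<1/2$.
\begin{enumerate}
\item[(a)] $J_S$ has at most $CN/\log(1/\tau)+o(N)$ singular values below $\tau$.
\item[(b)] The same is true of $[\Pi_{J(v)}\,i\omega_kDu_k]_{k\in S}$, and of $[\Pi_{V(v)}\,\omega_k'Du_k]_{k\in S}$ for all complex $\omega_k'$ of modulus $1$.
\item[(c)] $J(v)$ and $V(v)$ have only $o(N)$ singular values below $(\log N)^{-2}$.
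\end{enumerate}
\end{lemma}
\pf Fix $S$ and reveal the components in order. The columns of $J_S$ belonging to index $k$ form a block $U(\beta_k)O_k$, where $O_k$ has orthonormal columns. Let $Q$ project onto the orthogonal complement of the blocks accepted so far, so that $\tr Q\ge\gamma_0N$. Accept block $k$ if $U(\beta_k)^\top QU(\beta_k)\succeq\kappa I$, with $\kappa\le1$ from Lemma \ref{mom}(c). The probability of more than $N/\sqrt{\log N}$ rejections is at most $2^p\exp(-\frac12N\sqrt{\log N})$. This allows a union bound over $S$.

The accepted columns have Gram determinant at least $\kappa^{4p}$, and their squared singular values sum to at most $4p$. If $m$ of these singular values are below $\tau$, then $\kappa^{4p}\le\tau^{2m}e^{4p}$. Restoring the $o(N)$ rejected columns and using interlacing proves (a).

For (b), write either matrix as $\Pi L$. We have $\Pi Lz=J_Sw(z)$ for a linear map $w$ with $\|w(z)\|\ge\|z\|$. So (a) and the min-max principle apply. Part (c) follows from (a), because with high probability all amplitudes are nonzero and only $o(N)$ have modulus below $1/\log N$. \done

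Next we show that the tangent space at $v^0$ contains almost no chirps besides the true ones. Put $\lambda=1/\log N$ and
\[
G=\lambda\Big(\lambda I+\sum_{k\le p}B_kB_k^\top\Big)^{-1},\qquad f(\beta)=u(\beta)^\top Gu(\beta).
\]
Thus $f(\beta)$ is a regularized squared distance from $u(\beta)$ to the range of $J(v)$.

\begin{lemma}\label{iso}
For each $\zeta\in(0,1)$ there is $\kappa>0$ such that, with high probability, $v=v^0$ satisfies
\begin{equation}\label{exc}
\operatorname{Leb}\big\{\beta\in\mathbb T:\ f(\beta)\le\kappa,\ \ N^2|\beta-\beta_k|\ge\zeta\text{ for all }k\big\}\le N^{-6/5}.
\end{equation}
\end{lemma}
\pf We use the usual leave-one-out resolvent identities. Let $G^{(k)}$ be defined without block $k$, and let $U_k=U(\beta_k)$. Then
\begin{gather}
G^{(k)}-G=G^{(k)}B_k(\lambda I+B_k^\top G^{(k)}B_k)^{-1}B_k^\top G^{(k)},\label{wood}\\
x^\top Gx=\min_z\big\{(x-B_kz)^\top G^{(k)}(x-B_kz)+\lambda\|z\|^2\big\}.\label{var}
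\end{gather}

\noindent\textbf{Step 1:} \emph{The mean $\bar G=\E G^{(k)}$ satisfies $\bar G\succeq\kappa_0I$.}
Let $G_j$ be formed from the first $j$ blocks. Fix a unit vector $x$ and put $f_j=x^\top G_jx$. We have $0\preceq G_j\preceq I$, $\tr G_j\ge2N-3p$, and $\|G_jx\|^2\le f_j$. By \eqref{wood} and Lemma \ref{mom}(c), there is an event $F_j$ of conditional probability at most $N^{-1+o(1)}$ such that
\[
f_{j-1}-f_j\le(C+\lambda^{-1}1_{F_j})\,\|U_j^\top G_{j-1}x\|^2 .
\]
By Lemma \ref{mom}(b) and the Cauchy--Schwarz inequality, the conditional mean of the right side is at most $Cf_{j-1}/N$. Hence $\E f_{p-1}\ge(1-C/N)^p\ge\kappa_0$.

\medskip\noindent\textbf{Step 2:} \emph{Concentration.}
Fix $x,w$ of norm at most $1$ and put $g=x^\top Gw$. Removing block $l$ changes $g$ by at most
\[
d_l=\lambda^{-1}\|U_l^\top G^{(l)}x\|\,\|U_l^\top G^{(l)}w\| .
\]
Given the other blocks, $d_l^2$ has mean at most $N^{-2+o(1)}$, by Lemma \ref{mom}(b). So the differences $\Delta_l$ of the Doob martingale of $g$ have conditional variances $\E_{l-1}\Delta_l^2\le N^{-2+o(1)}$. In particular,
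\begin{equation}\label{two}
\operatorname{Var}g\le N^{-1+o(1)}.
\end{equation}
The Burkholder--Rosenthal inequality \cite{burk} gives
\[
\E|g-\E g|^6\le C\,\E\Big(\sum_l\E_{l-1}\Delta_l^2\Big)^3+C\sum_l\E\Delta_l^6\le N^{-3+o(1)}+C\sum_l\E d_l^6 .
\]
Now let $x=u(\beta)$ and let $w$ be a column of $U(\beta')$, where $\beta,\beta'$ have bounded densities and are independent of each other and of the blocks. Given the blocks, the two norms in $d_l$ are independent and bounded. Each has fourth moment at most $N^{-2+o(1)}$, by Lemma \ref{mom}(b). Thus $\E d_l^6\le N^{-4+o(1)}$, and
\begin{equation}\label{six}
\E\|U(\beta')^\top(G-\E G)u(\beta)\|^6\le N^{-3+o(1)}.
\end{equation}
Both \eqref{two} and \eqref{six} hold equally for $G^{(k)}$.

\medskip\noindent\textbf{Step 3:} \emph{Influences of single blocks.}
Let $\beta$ be uniform and independent of $v^0$. Write $u=u(\beta)$, $f=f(\beta)$, $f^{(k)}=u^\top G^{(k)}u$ and $\chi_k=\|B_k^\top G^{(k)}u\|^2$. Identity \eqref{wood} gives $\chi_k\le C\lambda^{-2}\|B_k^\top Gu\|^2$. Since $G(\sum B_kB_k^\top)G\preceq\lambda I$, we obtain
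\begin{equation}\label{ward}
0\le f^{(k)}-f\le\chi_k/\lambda,\qquad\sum_k\chi_k\le C/\lambda .
\end{equation}
Let $\kappa=\kappa_0\kappa_1/6$, with $\kappa_1$ from Lemma \ref{dist}. Let $F$ be the event that $N^2|\beta-\beta_k|\ge\zeta$ for all $k$, and let $F'=F\cap\{f\le2\kappa\}$. On $F'$, for every $k$,
\begin{equation}\label{dev}
\big\|[u,U_k]^\top(G^{(k)}-\bar G)[u,U_k]\big\|>\kappa_0\kappa_1/2 .
\end{equation}
Otherwise \eqref{var}, Step 1 and Lemma \ref{dist} would give $f\ge3\kappa$. Given $(\beta,\beta_k)$, the event \eqref{dev} has probability at most $N^{-1+o(1)}$, by \eqref{two}. Therefore
\begin{equation}\label{cond}
\PP(F'\mid\beta,\beta_k)\le N^{-1+o(1)}.
\end{equation}

If $\chi_k>N^{-1/4}$, then $\|U_k^\top\bar Gu\|$ or $\|U_k^\top(G^{(k)}-\bar G)u\|$ exceeds $N^{-1/8}/2$. The first event depends only on $(\beta,\beta_k)$ and has probability at most $N^{-3/2+o(1)}$, by Lemma \ref{mom}(b). The second has probability at most $N^{-9/4+o(1)}$, by \eqref{six}. With \eqref{cond}, this gives
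\begin{equation}\label{big}
\PP(F',\ \chi_k>N^{-1/4})\le N^{-9/4+o(1)}.
\end{equation}

\noindent\textbf{Step 4:} \emph{Conclusion.}
Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\kappa]$ and to $0$ on $[2\kappa,\infty)$. Let $\tilde\E$ denote expectation given $\beta$ and $F$. The components remain independent under this conditioning, and $\PP(F\mid\beta)=1-O(1/N)$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives
\[
\tilde\E\,\psi(f)^2\le\big(\tilde\E\,\psi(f)\big)^2+\sum_k\tilde\E\big(\psi(f)-\psi(f^{(k)})\big)^2 .
\]
The first term is at most $N^{-2+o(1)}$, by \eqref{cond}. The differences vanish outside $F'$, because $f^{(k)}\ge f$. Averaging over $\beta$ and using \eqref{ward}, \eqref{cond} and \eqref{big},
\begin{align*}
\PP(F,\ f\le\kappa)&\le N^{-2+o(1)}+N^{o(1)}\sum_k\E[\chi_k^21_{F'}]\\
&\le N^{-2+o(1)}+N^{o(1)}\big(N^{-1/4}\,\PP(F')+pN^{-9/4}\big)\le N^{-5/4+o(1)}.
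\end{align*}
Markov's inequality now gives \eqref{exc}. \done

We fix a permutation-invariant set $\cG\subset\Theta^p$ that contains $v^0$ with high probability and has the following properties. Its points are spread, have nonzero amplitudes, and satisfy the conclusions of Lemma \ref{rank}. They also satisfy \eqref{exc} for $\zeta=1/2,1/3,\dots,1/m_N$, where $m_N\to\infty$ slowly.

\section*{Appendix B}

\subsection*{B.1\quad Reduction to a short list}

We use the following consequence of Brenier's theorem \cite{brenier} and McCann's change of variables formula \cite[Theorem 4.4]{mccann}; see also \cite[Lemma 2.2]{hejian}. If $\Omega\subset\R^d$ is a nonempty bounded open set and $B$ is a ball of radius $R$, then there is a convex $R$-Lipschitz function on $\R^d$ whose Alexandrov Hessian has determinant $\vol B/\vol\Omega$ almost everywhere in $\Omega$.

\begin{lemma}\label{list}
Let $a>0$ satisfy $c<c^*(a)$, and let $\rho\asymp N^{-a}$ be dyadic. There is a permutation-invariant set $\cG_\rho\subset\cG$, containing $v^0$ with high probability, such that for every $\rho$-small set $Z$, the set $\{v\in\cG_\rho:X(v)\in Z\}$ meets only $N^{o(N)}$ $\rho$-classes.
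\end{lemma}
\pf It is enough to prove this uniformly for balls $Z$ of radius $\rho\sqrt N$.

\medskip\noindent\textbf{Step 1:} \emph{A convex function with many large Hessian eigenvalues.}
Let $\Omega$ be the open $4\rho\sqrt N$-neighbourhood of $X(\Theta^p)$, and let $B$ be the ball of radius $\sqrt N$ about the origin. By \eqref{classes} and Lemma \ref{cover}(a),
\[
\frac{\vol\Omega}{\vol B}\lessapprox(N\rho^{-3})^p\rho^{2N}=N^{-(2a-c(1+3a)+o(1))N}.
\]
Since $c<c^*(a)$, we have $\vol B/\vol\Omega\ge N^{\gamma N}$ for some $\gamma>0$. Let $\phi_0$ be the convex $\sqrt N$-Lipschitz function given by the result above. Take a fixed smooth probability density on $[-1/2,1/2]$, rescale it by $\rho$, and convolve $\phi_0$ with it in every coordinate. The result $\phi$ is smooth and convex, with $\|\nabla\phi\|\le\sqrt N$. The entries of $H=\nabla^2\phi$ are at most $C\sqrt N/\rho$ in modulus, so $\|H\|\le N^C$.

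The distributional Hessian of a convex function dominates its Alexandrov Hessian, and $\det^{1/(2N)}$ is concave on positive semidefinite matrices. Hence $\det H(x)\ge N^{\gamma N}$ whenever $x$ is within $2\rho\sqrt N$ of $X(\Theta^p)$. Together with $\|H\|\le N^C$, this gives $\gamma_1>0$ such that, at each such $x$, at least $\gamma_1N$ eigenvalues of $H(x)$ exceed $N^{\gamma_1}$. Let $W(x)$ be the projection onto the corresponding eigenspaces. Then
\begin{equation}\label{W}
H(x)\succeq N^{\gamma_1}W(x),\qquad\tr W(x)\ge\gamma_1N .
\end{equation}

\noindent\textbf{Step 2:} \emph{The Hessian is small along the chirps.}
Fix the rates and a vector $z$. Write $X(v)=VA$, where $V=V(v)$ and $A\in[-M,M]^{2p}$. The map
\[
A\longmapsto A+V^\top\nabla\phi(VA+z)
\]
is the gradient of a strictly convex function, so it is injective. Its image lies in the image of a ball of radius $C\sqrt N$ under $[I,V^\top]$. As $\|V\|_F^2=2p$, this has volume at most $e^{O(N)}$, by \eqref{ellip}. Changing variables, we get
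\begin{equation}\label{fibre}
\int_{[-M,M]^{2p}}\det\big(I+V^\top H(VA+z)V\big)\,dA\le e^{O(N)}.
\end{equation}
Let $\Phi(v)$ be the average of $\det(I+V(v)^\top H(x)V(v))$ over the ball $\|x-X(v)\|\le2\rho\sqrt N$. By \eqref{fibre}, $\int\Phi\,d\mu\le e^{O(N)}$. Therefore
\[
\cG_\rho=\{v\in\cG:\ \Phi(v)\le\exp(N\sqrt{\log N})\}
\]
contains $v^0$ with high probability.

\medskip\noindent\textbf{Step 3:} \emph{Few resolution cells are possible.}
Put $E=\{v\in\cG_\rho:X(v)\in Z\}$. For $v\in E$, the ball $Z$ occupies a fraction $2^{-2N}$ of the ball defining $\Phi(v)$. So at least half of the points $x\in Z$, by volume, satisfy
\begin{equation}\label{goodx}
\det\big(I+V(v)^\top H(x)V(v)\big)\le2^{2N+1}\exp(N\sqrt{\log N}).
\end{equation}
Choose one $v\in E$ from each $1$-class that $E$ meets. By averaging, a single $x\in Z$ satisfies \eqref{goodx} for at least half of them. Fix this $x$ and write $W=W(x)$.

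For these $v$, \eqref{W} and \eqref{goodx} show that $WV(v)$ has only $o(N)$ singular values above $N^{-\gamma_1/4}$. By Lemma \ref{spread}(b), all but $o(N)$ of their rates lie in
\[
\mathcal L=\{\beta:\ u(\beta)^\top Wu(\beta)\le\gamma_1/8\}.
\]
The function $u(\beta)^\top Wu(\beta)$ has mean at least $\gamma_1/2$. By Lemma \ref{mom}(a), the set where it is at most $\gamma_1/4$ has measure at most $N^{-1+o(1)}$. It is also $2N^2$-Lipschitz. Hence $\mathcal L$ meets at most $N^{1+o(1)}$ of the $N^2$ intervals defining the boxes at scale $1$. The number of $1$-classes met by $E$ is thus at most
\[
2\binom{N^{1+o(1)}+p}{p}(N^2+1)^{o(N)}=N^{o(N)}.
\]

\noindent\textbf{Step 4:} \emph{Passage to scale $\rho$.}
Fix $\eta\in(0,a)$ and a dyadic $\rho_0\asymp N^{-\eta}$. By Step 3, $E$ meets $\lessapprox N^{3\eta p}$ $\rho_0$-classes. Put $\rho_{j+1}=\max(\rho_j^2,\rho)$. In each $\rho_j$-class that meets $E$, choose a point $v_*\in E$. As $v$ ranges over the points of $E$ in the cell of $v_*$, the vector $J(v_*)(v-v_*)$ ranges over a $\rho_{j+1}$-small set, by Lemma \ref{cover}(a). By Lemmas \ref{cover}(b) and \ref{rank}(c), these $v$ meet only $N^{o(N)}$ $\rho_{j+1}$-cells. As $E$ is permutation invariant, the same bound holds for the $\rho_{j+1}$-classes that $E$ meets within this $\rho_j$-class.

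We reach $\rho$ after a number of steps independent of $N$. So $E$ meets $\lessapprox N^{3\eta p}$ $\rho$-classes. Since $\eta$ is arbitrary, the lemma follows. \done

\subsection*{B.2\quad Proof of stable identifiability}

Call $v'\in\Theta^p$ an \emph{alternative} to $v$ if $\|X(v')-X(v)\|\le N^{1/2-s}$. Let $\sP(s_1,s_2)$ denote the following statement: for every $\delta>0$, with high probability, every alternative $v'$ to $v^0$ can be relabelled so that
\[
|A_k'-A_k^0|\le N^{-s_1+\delta},\qquad N^2|\beta_k'-\beta_k^0|\le N^{-s_2+\delta}
\]
for all but $\delta p$ indices. When it holds, it also holds with some $\delta=o(1)$. Theorem \ref{t1} is $\sP(s,s)$.

For the next two lemmas, fix $s'\in(s/2,s)$ with $c<c^*(s')$, and dyadic numbers $r\asymp N^{-s}$ and $\rho\asymp N^{-s'}$. Then $\rho^2\le r\le\rho$.

\begin{lemma}\label{tang}
Let $E\subset\cG_r\cap\cG_\rho$ be large, and assign an alternative $v'$ to each $v\in E$. There are $v_*\in E$ and a spread point $w$ in the $\rho$-class of $v_*'$ such that $\Pi_{J(v_*)}J(w)$ has only $o(N)$ singular values above $(r/\rho)^{1/2}$.
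\end{lemma}
\pf By \eqref{classes}, $E$ meets $\gtrapprox(Nr^{-3})^p$ $r$-classes. If $v'$ is confined to one $r$-class, then $X(v)$ is confined to an $r$-small set. By Lemma \ref{list}, $v$ is then confined to $N^{o(N)}$ $r$-classes. Hence the assigned alternatives occupy $\gtrapprox(Nr^{-3})^p$ $r$-classes.

Each $\rho$-class contains at most $(\rho/r)^{3p}$ $r$-classes. Call a $\rho$-class \emph{rich} if it contains at least half the average number of occupied $r$-classes. By \eqref{classes}, each rich class contains $\gtrapprox(\rho/r)^{3p}$ occupied $r$-classes, and there are $\gtrapprox(N\rho^{-3})^p$ rich classes.

We claim that the union of the rich classes is large. With $n=N^2\rho^{-3}$, the number of $\rho$-classes that use exactly $q$ distinct boxes is at most $2^p\binom nq\le e^{O(N)}(N\rho^{-3})^q$. So at least half of the rich classes have $q\ge p-o(N)$. Each of these consists of at least $q!\gtrapprox N^p$ cells of measure $n^{-p}$, which proves the claim. By Lemma \ref{spread}(a), some rich class contains a spread point $w$.

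Keep only those $v$ whose alternatives lie in this class, and relabel the alternatives into the $\rho$-cell of $w$. They occupy $\gtrapprox(\rho/r)^{3p}$ $r$-cells. The corresponding vectors $X(v)$ lie in a $\rho$-small set. By Lemma \ref{list} at scale $\rho$, we may further restrict $v$ to a single $\rho$-class, with the alternatives still occupying $\gtrapprox(\rho/r)^{3p}$ $r$-cells.

Let $v_*$ be one of the remaining points, and put $\Pi=\Pi_{J(v_*)}$. Since $\rho^2\le r$, Lemma \ref{cover}(a) shows that the vectors $\Pi X(v)$ form an $r$-small set. So do the vectors $\Pi X(v')$, and hence, by the same lemma, the vectors $\Pi J(w)(v'-w)$. If $\Pi J(w)$ has $m$ singular values above $(r/\rho)^{1/2}$, Lemma \ref{cover}(b) gives
\[
(\rho/r)^{3p}\lessapprox(\rho/r)^{3p-m/2}.
\]
Therefore $m=o(N)$. \done

\begin{lemma}\label{start}
$\sP(0,\eta_0)$ holds with $\eta_0=(s-s')/4$.
\end{lemma}
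\pf Suppose not. For some $\delta>0$, along a subsequence, there is a large set $E\subset\cG_r\cap\cG_\rho$ each of whose points has an alternative violating the required matching. Apply Lemma \ref{tang} to these alternatives. Let $\beta_k$, $u_k$, $\omega_k$, $G$ and $f$ refer to $v_*$, put $\Pi=\Pi_{J(v_*)}$, and let $\alpha_j$ be the rates of $w$. Since $V(w)$ consists of columns of $J(w)$,
\begin{equation}\label{low}
\Pi V(w)\text{ has only }o(N)\text{ singular values above }CN^{-2\eta_0}.
\end{equation}

We have $0\preceq G-\Pi\preceq I$. Lemma \ref{rank}(a), with $S$ empty and $\tau=\lambda^{1/4}$, gives $\tr(G-\Pi)=o(N)$. Apply Lemma \ref{spread}(b) to $w$, once with $Q=\Pi$ and once with $Q=G-\Pi$. It shows that $f(\alpha_j)=o(1)$ for all but $o(N)$ indices. After discarding $o(N)$ more, these $\alpha_j$ are $N^{-2}$-separated.

Fix $\zeta\in\{1/2,1/3,\dots\}$. The function $f$ is $2N^2$-Lipschitz. So each remaining $\alpha_j$ at distance at least $2\zeta N^{-2}$ from all $\beta_k$ contributes an interval of length $\asymp N^{-2}$ to the set in \eqref{exc}, and these intervals can be taken disjoint. There are thus $O(N^{4/5})$ such indices. Now let $\zeta\to0$ slowly. All but $o(N)$ of the $\alpha_j$ lie within $o(N^{-2})$ of some $\beta_k$, and separation makes this correspondence injective. After relabelling, for all but $o(N)$ indices,
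\[
\alpha_k=\beta_k+h_kN^{-2},\qquad|h_k|\le\zeta_N,
\]
where $\zeta_N\to0$. We may assume $\zeta_N\ge1/\log N$.

We claim that $|h_k|\le N^{-\eta_0}$ for all but $o(N)$ indices. Otherwise, along a subsequence, $N^{-\eta_0}<|h_k|\le\zeta_N$ on a set $S$ with $|S|\asymp N$ and $|S|\le\gamma_0N$. As $\Pi$ annihilates $i\omega_ku_k$,
\[
h_k^{-1}\,\Pi\,i\omega_ku(\alpha_k)=\Pi\,i\omega_kDu_k+O(\zeta_N),\qquad k\in S.
\]
The matrix of errors has squared Frobenius norm $O(\zeta_N^2N)$, so it has only $o(N)$ singular values above $\sqrt{\zeta_N}$. By Lemma \ref{rank}(b), the matrix of main terms has only $o(N)$ singular values below $2\sqrt{\zeta_N}$. Hence $[\Pi\,i\omega_ku(\alpha_k)]_{k\in S}$ has $|S|-o(N)$ singular values at least $N^{-\eta_0}\sqrt{\zeta_N}$. This matrix is $\Pi V(w)$ times a matrix with orthonormal columns, which contradicts \eqref{low}.

Finally, $v_*'$ and $w$ lie in the same $\rho$-class, and $\rho=o(N^{-\eta_0})$. So all but $o(N)$ rates of $v_*'$ are matched with those of $v_*$ to within $2N^{-2-\eta_0}$. The amplitude condition in $\sP(0,\eta_0)$ is automatic. This contradicts the choice of $v_*'$. \done

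\begin{lemma}\label{refine}
Let $a\ge0$, $\eta>0$ and $a+\eta\le s$.
\begin{enumerate}
\item[(i)] If $a\ge\eta$, then $\sP(a,a)$ implies $\sP(a,a+\eta/4)$.
\item[(ii)] $\sP(a,a+\eta)$ implies $\sP(a+\eta/4,a+\eta)$.
\end{enumerate}
\end{lemma}
\pf We treat the two cases together. Put $\ell=N^{-a}$, and now let $\rho\asymp N^{-\eta/2}$ be dyadic.

Suppose that the hypothesis holds and the conclusion fails. Along a subsequence, there is then a large set $E\subset\cG$ whose points $v$ have alternatives $v'$ of the following kind. They are labelled to satisfy the hypothesis, with $\delta=o(1)$, on a set $K$ of $p-o(N)$ indices. For $k\in K$ write
\[
\beta_k'=\beta_k+h_kN^{-2},\qquad b_k=(A_k'-A_k)/\ell,\qquad g_k=h_k/\ell,
\]
and put $b_k=g_k=0$ for $k\notin K$. Then $|b_k|,|g_k|\le N^{o(1)}$ and $|h_k|\le N^{-\eta+o(1)}$. Moreover, for a fixed $\delta_0\in(0,\gamma_0)$, there is $S\subset K$ of size $\lfloor\delta_0N\rfloor$ such that, for all $k\in S$,
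\begin{equation}\label{viol}
|g_k|\ge N^{-\eta/4}\ \text{ in case (i)},\qquad|b_k|\ge N^{-\eta/4}\ \text{ in case (ii)}.
\end{equation}

There are only $N^{o(N)}$ ways to specify $K$, $S$, and the components of $v$ and $v'$ outside $K$ to precision $N^{-s-1}$ in the coordinates $(A,N^2\beta)$. We may therefore fix all of these and keep $E$ large. Next restrict $E$ to a $\rho$-cell in which it has relative measure $\gtrapprox1$. Then
\begin{equation}\label{many}
E\text{ meets }\gtrapprox\rho^{-3p}\text{ of the }\rho^2\text{-cells}.
\end{equation}

The indices outside $K$ contribute a fixed vector to $X(v')-X(v)$, up to an error $O(N^{-s})$. An index $k\in K$ contributes
\[
(A_k'e^{h_kD}-A_k)u_k=\ell(b_k+g_kA_kD)u_k+\ell b_kh_kDu_k+A_k'(e^{h_kD}-I-h_kD)u_k .
\]
The last two terms, summed over $K$, lie in $N^{o(1)}\ell\rho^2\cK(v)$. Also $N^{-s}\le C\ell\rho^2$. Put $z=z(v)=(b_k,g_k)_{k\le p}$. By Lemma \ref{cover}(a), the vectors
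\begin{equation}\label{rel}
F(v,z)=\sum_k(b_k+g_kA_kD)u(\beta_k),\quad v\in E,\qquad\text{form a }\rho^2\text{-small set}.
\end{equation}
In case (ii), $|g_k|\le N^{o(1)}\rho^2$, so we may delete the $g_k$ from $z$ and from $F$ without affecting \eqref{rel}. Thus $F(v,z)=T(v)z$, where $T=J$ in case (i) and $T=V$ in case (ii).

For any fixed $v_1\in E$, \eqref{rel} shows that the vectors $T(v_1)z(v)$ form a $\rho$-small set. By Lemmas \ref{cover}(b) and \ref{rank}(c), the vectors $z(v)$ meet only $N^{o(N)}$ grid cubes of side $\rho$. Restrict $E$ so that they lie in one cube and \eqref{many} still holds. Choose $v_*\in E$, and let $L$ be the derivative of $v\mapsto F(v,z(v_*))$ at $v_*$. Taylor expansion gives
\[
F(v,z(v))-T(v_*)z(v)-L(v-v_*)\in N^{o(1)}\rho^2\cK(v_*).
\]
With $\Pi=\Pi_{T(v_*)}$, the vectors $\Pi L(v-v_*)$, $v\in E$, therefore form a $\rho^2$-small set.

Evaluate all quantities at $v_*$. In case (i), $L$ maps the unit change $i\omega_k$ in $A_k$ to $g_k\,i\omega_kDu_k$. In case (ii), it maps a unit change in $N^2\beta_k$ to $b_kDu_k$. By \eqref{viol} and Lemma \ref{rank}(b), $\Pi L$ has at least $m=\delta_0N-o(N)$ singular values not less than $\tau=N^{-\eta/4}/\log N$. By Lemma \ref{cover}(b), the number of $\rho^2$-cells met by $E$ is
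\[
\lessapprox\rho^{-3p}(\rho/\tau)^m=\rho^{-3p}N^{-(\eta\delta_0/4+o(1))N}.
\]
This contradicts \eqref{many}. \done

\noindent\textit{Proof of Theorem \ref{t1}:} Let $a$ be the supremum of those $a'\le s$ for which $\sP(a',a')$ holds. Lemmas \ref{start} and \ref{refine}(ii) give $a\ge\eta_0/4>0$. Since $\delta$ is arbitrary in the definition of $\sP$, the statement $\sP(a,a)$ holds. If $a<s$, put $\eta=\min(a,s-a)$. Lemma \ref{refine}(i) gives $\sP(a,a+\eta/4)$, and Lemma \ref{refine}(ii) then gives $\sP(a+\eta/16,a+\eta/4)$. This contradicts the definition of $a$. Hence $a=s$. \done

\subsection*{B.3\quad Proofs of the results on least squares}

\noindent\textit{Proof of Theorem \ref{t2}:} By the law of large numbers, $\sum_t|\epsilon(t)|^2\le2N\sigma^2$ with high probability. On this event, every $v$ whose residual sum of squares is at most $N^{1+o(1)}\sigma^2$ satisfies
\begin{equation}\label{fit}
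\|X(v)-X(v^0)\|\le N^{o(1)}\sigma=N^{1/2-s+o(1)}.
\end{equation}
This includes every LSE. Choose $s_1<s$ with $c<c^*(s_1)$ and $s-s_1<\delta/2$, and apply Theorem \ref{t1} with $s_1$ and $\delta/2$. \done

\noindent\textit{Proof of Theorem \ref{t3}:} On the same event, $\hat p\le p$ and the completed fit satisfies \eqref{fit}. So it is $(s,\delta)$-close to $v^0$ with high probability. Take $\delta<s$. Each of the $p-\hat p$ added components is either one of the at most $\delta p$ exceptions, or is matched with a true amplitude of modulus at most $N^{-s+\delta}$. With high probability there are only $o(p)$ such amplitudes. Thus $p-\hat p\le\delta p+o(p)$, and $\delta$ is arbitrary. \done

\subsection*{B.4\quad Proof of the converse}

Write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. We use Fano's inequality in the following form. If a set $\Lambda(Y)$ has probability at most $q$ under the law of $\xi$, for every value of $Y$, then
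\begin{equation}\label{fano}
\PP(\xi\in\Lambda(Y))\log(1/q)\le I(\xi;Y)+\log2 .
\end{equation}
This follows by applying the data processing inequality for relative entropy to the indicator of $\{\xi\in\Lambda(Y)\}$.

\medskip\noindent\textit{Proof of Theorem \ref{t4}:} For $0\le m\le p$, let
\[
Y_m=\sum_{k\le m}A_k^0u(\beta_k^0)+N^{-1/2}(\epsilon(t))_{t\le N},\qquad I_m=I(\theta_1^0,\dots,\theta_m^0;Y_m)=h(Y_m)-h(Y_0).
\]
The normalized data vector is $Y_p$. Its coordinates have bounded variances, so $h(Y_p)\le CN$. The entropy of $e(1)$ is finite, so $h(Y_0)=-(2s+o(1))N\log N$. Hence
\begin{equation}\label{up}
I_p\le(2s+o(1))N\log N .
\end{equation}

Fix $c'<c^*(s)$ and put $m=\lfloor c'N\rfloor$. Apply Theorem \ref{t2} to the $m$-component model, with a small tolerance $\eta$ and a measurable choice of LSE. With high probability, the true parameter lies in the set of vectors to which this LSE is $(s,\eta)$-close. That set has prior probability at most $m!\,2^m(CN^{-2-3s+3\eta})^{(1-\eta)m}$. Using \eqref{fano} and letting $\eta\to0$, we obtain
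\begin{equation}\label{down}
I_m\ge\big(c'(1+3s)-o(1)\big)N\log N .
\end{equation}

By exchangeability, the increments are
\[
I_j-I_{j-1}=h(Y_j)-h(Y_{j-1})=I(\theta_j^0;Y_j)=I(\theta_1^0;Y_j).
\]
They are nonincreasing in $j$, because $Y_{j+1}$ is obtained from $Y_j$ by adding an independent vector. Thus \eqref{up} and \eqref{down} give
\[
I(\theta_1^0;Y_p)\le\frac{I_p-I_m}{p-m}\le\Big(\frac{2s-c'(1+3s)}{c-c'}+o(1)\Big)\log N .
\]
Let $c'\uparrow c^*(s)$. Since $c>c^*(s)$, it follows that $I(\theta_k^0;Y_p)=o(\log N)$, uniformly in $k$.

Finally, the set of components whose rate is within $N^{-1-\delta}$ of some $\tilde\beta_j$ has prior probability at most $CN^{-\delta}$. By \eqref{fano}, it contains $\theta_k^0$ with probability $o(1)$. Averaging over $k$ completes the proof. \done

\end{document}
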